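\documentclass[aps,reprint,twocolumn,longbibliography]{revtex4-1}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Hc}{\overline{\mathbb{H}}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A short proof of the firing-rate equations for Lorentzian populations\\
of quadratic integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Relating the spikes of individual neurons to a few collective variables is a
basic problem of theoretical neuroscience. Montbri\'o, Paz\'o and Roxin solved
it for an infinite, all-to-all coupled network of quadratic integrate-and-fire
neurons with Lorentzian excitabilities, whose firing rate and mean membrane
potential obey two ordinary differential equations. The usual derivations first
solve a transport problem for the density of neurons and then evaluate a contour
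integral. Here we obtain the equations from one property of a single neuron: its
potential is a holomorphic function of its excitability and its initial value,
and it stays in the upper half-plane when they do. By the Poisson formula, the
population then behaves as one neuron with a complex excitability. The proof
needs no continuity equation, no ansatz and no growth estimate in the complex
plane, and it identifies the rate with the actual count of spikes. Like the
original derivation, it concerns the infinite network, started from Lorentzian
voltage distributions that depend analytically on the excitability. The same
identity gives the conformal relation with the Kuramoto order parameter. For
bounded external currents, it also shows that any initial voltage distribution
independent of the excitability becomes Lorentzian exponentially fast.
\end{abstract}

\maketitle

Measurements of brain activity often average over very many cells, and much of
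the theory of neuronal circuits is accordingly written in terms of firing rates
\cite{WC72}. Such models are usually postulated, since the activity of a spiking
network rarely obeys closed equations. Montbri\'o, Paz\'o and Roxin (MPR) found
an important exception \cite{MPR15}. For infinitely many quadratic
integrate-and-fire (QIF) neurons with Lorentzian heterogeneity, the firing rate
and the mean membrane potential satisfy a pair of exact firing-rate equations
(FREs), even when the neurons synchronize.

The FREs have been derived in several ways. MPR insert a Lorentzian ansatz into
the continuity equation, compute the flux at infinity, continue the parameters
of the ansatz to complex excitabilities, and close a contour. The same residue
calculation shows that the total voltage density is Lorentzian \cite{PDR19}.
A second route uses the hierarchy of Fourier modes of the equivalent theta
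neurons \cite{OA08,LBS13,Lai14,PCP23}, and recovers the rate by summing the
modes. A third replaces the substitution by the covariance of Lorentzians under
real M\"obius maps \cite{MMS09,BT26}. It explains the ansatz at fixed
excitability, and leaves the heterogeneity to the usual contour integral.

In each of these routes, the evolution of the voltage distribution and the
average over the heterogeneity are separate problems. Here we show that both are
solved by one formula, that of Poisson, applied to bounded functions of a single
trajectory. The outcome is the identity \eqref{key} below. The voltage
distribution, the firing rate and the Kuramoto order parameter are obtained by
inserting test functions into it. The setting is that of MPR: an infinite
network, with Lorentzian initial data that are analytic in the excitability.
Other initial data are discussed separately in Sec.~\ref{validity}, on which the
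derivation does not depend.

The ingredients are classical. Averaging over Lorentzian disorder amounts to a
complex shift in Lloyd's model \cite{Llo69}, whose kinship with oscillator
populations is noted in \cite{TP20}. Holomorphic self-maps of the half-plane
with real boundary values preserve Lorentzian laws \cite{Let77}. The half-plane
identity \eqref{weyl} and the angle with which we count spikes come from
Sturm-Liouville theory \cite{Wey10,Pru26}, and counting zeros through the law of
a Riccati variable goes back to \cite{FL60}. Our contribution is to combine
these into a direct proof of the FREs.

\section{Model description}

A QIF neuron with excitability $\eta$ obeys
\begin{equation}
\dot V=V^2+\eta+u(t).
\label{qif}
\end{equation}
It emits a spike when $V$ reaches $+\infty$, and it restarts at once from
$-\infty$. The substitution $V=\tan(\theta/2)$ turns this into a motion on the
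circle \cite{EK86}, with
\begin{equation}
e^{i\theta}=\frac{1+iV}{1-iV}.
\label{theta}
\end{equation}
With all-to-all coupling and instantaneous synapses, every neuron receives the
same input
\begin{equation}
u(t)=Jr(t)+I(t).
\label{input}
\end{equation}
Here $J$ is a real synaptic weight, $r$ is the firing rate of the population,
and $I$ is a real, locally integrable current. Differential equations are
understood to hold for almost every $t$, so that steps in $I$ are allowed.

\subsection{Continuous formulation}

As in \cite{MPR15}, the number of neurons is infinite from the outset.
A neuron is labeled by $\eta$ and by its initial potential $a=V(0)$. The
population is a probability law for the pair $(\eta,a)$, and
$\langle\cdot\rangle$ is the average under that law. We denote the density of
$\eta$ by $g$. Moving each neuron according to \eqref{qif} is the same as
solving the continuity equation of \cite{MPR15} along its characteristics.

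Let $n(t)$ be the number of spikes that a neuron emits in $(0,t]$. The firing
rate and the mean membrane potential are defined by
\begin{equation}
\int_0^t r\,dt'=\langle n(t)\rangle,\qquad
v(t)=\mathrm{P.V.}\,\langle V(t)\rangle,
\label{obs}
\end{equation}
where the principal value discards $|V|>M$ and lets $M\to\infty$. We take the
continuous version of $r$ when there is one. A \emph{solution of the network} is
a locally integrable function $r$ such that the population driven by
\eqref{input} fires at the rate $r$.

We write $\HH$ for the open upper half-plane and $\Hc=\HH\cup\mathbb R$.
A point $\zeta\in\HH$ encodes the Lorentzian law with center $\re\zeta$ and
half-width $\im\zeta$,
\begin{equation}
P_\zeta(d\xi)=\frac1\pi\,\frac{\im\zeta}{|\xi-\zeta|^2}\,d\xi .
\end{equation}
For real $\zeta$, we let $P_\zeta$ be the point mass at $\zeta$.

\section{Results}

The main result of \cite{MPR15} can be stated as follows.

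\medskip
\noindent\textbf{Theorem 1.}
{\itshape Let the neurons of excitability $\eta$ start with the voltage law
$P_{z_0(\eta)}$.

(a) For any $g$ and any solution of the network, the neurons of excitability
$\eta$ keep a Lorentzian law $P_{z(\eta,t)}$, provided $z_0(\eta)\in\HH$. They
fire at the rate $\im z(\eta,t)/\pi$, and
\begin{equation}
\partial_t z=z^2+\eta+Jr+I .
\label{local}
\end{equation}

(b) Let $\eta$ have the law $P_{\eta_\star}$, where
$\eta_\star=\bar\eta+i\Delta$ and $\Delta>0$. Let $z_0$ extend to a continuous
map $\Hc\to\Hc$ that is holomorphic in $\HH$. Then $r$ solves the network on
$[0,T]$ if and only if it is the first component of the solution of
\begin{subequations}
\label{fre}
\begin{align}
\dot r&=\Delta/\pi+2rv,\\
\dot v&=v^2+\bar\eta+Jr+I(t)-\pi^2r^2,
\end{align}
\end{subequations}
with $v(0)+i\pi r(0)=z_0(\eta_\star)$. In that case $v$ is the mean membrane
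potential, and the voltage law of the whole population is
$P_{v(t)+i\pi r(t)}$.}
\medskip

The variable $w$ of MPR is $iz^*$, where the asterisk denotes complex
conjugation. Thus \eqref{local} is their Eq.~(10), and the hypothesis on $z_0$
is their analytic continuation of $w$ with nonnegative half-width, imposed at
$t=0$ only. It includes every constant $z_0$, as well as the stationary states
$z_0(\eta)=i\sqrt{\eta+Jr_0}$.

The one fact about Lorentzians that drives the proof is the Poisson formula. If
$F$ is bounded and continuous on $\Hc$ and holomorphic in $\HH$, then
\begin{equation}
\int F\,dP_\zeta=F(\zeta),\qquad \zeta\in\Hc .
\label{poisson}
\end{equation}
(For $\zeta\in\HH$ this is the residue at $\xi=\zeta$, since a semicircle of
radius $M$ contributes $O(1/M)$.)

\subsection{The population as a single neuron}
\label{single}

Until Sec.~\ref{closing}, $u$ is an arbitrary real, locally integrable input.
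For complex $\eta$ and $a$, set $V_t(\eta,a)=-\dot\psi(t)/\psi(t)$, where
\begin{equation}
\ddot\psi+(\eta+u)\psi=0,\qquad \psi(0)=1,\quad\dot\psi(0)=-a .
\label{linear}
\end{equation}
This quotient solves \eqref{qif} with initial value $a$. For real $\eta$ and
$a$, it passes from $+\infty$ to $-\infty$ at each zero of $\psi$, so the reset
is built in. The functions $\psi$ and $\dot\psi$ are entire in $(\eta,a)$ and
never vanish together. Hence $V_t$ is a holomorphic map into the Riemann sphere.

By \eqref{linear}, the derivative of $\im(\psi\dot\psi^*)$ is
$|\psi|^2\im\eta$, so
\begin{equation}
\im(\psi\dot\psi^*)=\im a+\im\eta\int_0^t|\psi|^2\,dt' .
\label{weyl}
\end{equation}
The left side is $|\psi|^2\im V_t$ when $\psi\neq0$. Therefore $V_t$ lies in
$\Hc\cup\{\infty\}$ whenever $\eta,a\in\Hc$. It is a finite point of $\HH$ if
moreover $a\in\HH$, or if $\eta\in\HH$ and $t>0$.

Now let $f$ be a rational function with no pole in $\Hc\cup\{\infty\}$. Then
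$f(V_t(\eta,a))$ is bounded and holomorphic for $\eta,a\in\Hc$. In the setting
of part (b), we apply \eqref{poisson} first in $a$ and then in $\eta$:
\begin{equation}
\big\langle f(V(t))\big\rangle
=\int f\big(V_t(\eta,z_0(\eta))\big)\,P_{\eta_\star}(d\eta)
=f(z(t)),
\label{key}
\end{equation}
where $z(t)=V_t(\eta_\star,z_0(\eta_\star))$. This $z$ is the potential of one
neuron with excitability $\eta_\star$. It stays finite, and
\begin{equation}
\dot z=z^2+\bar\eta+i\Delta+u .
\label{z}
\end{equation}
For the neurons in part (a), which share a real $\eta$, the first application
alone gives \eqref{key}, with the finite function
$z(\eta,t)=V_t(\eta,z_0(\eta))$ in place of $z(t)$. The next subsection applies
to both cases.

\subsection{Macroscopic observables}
\label{observables}

Take for $f$ the powers $e^{im\theta}$, $m\ge1$, of the function \eqref{theta}.
By \eqref{key} and \eqref{poisson}, the law of $V(t)$ and the law $P_{z(t)}$
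have the same Fourier coefficients on the circle. They are therefore equal, and
in particular
\begin{equation}
v(t)=\re z(t).
\label{v}
\end{equation}

To count spikes, take $f_L(V)=V/(1-iV/L)$ with $L>0$. For real $V$, its
imaginary part is the pulse $LV^2/(L^2+V^2)$, a multiple of the one used in
\cite{GMP17,PCP23}. Let $A_L=\int_0^t\im f_L(V)\,dt'$ be the area of the pulses
of one neuron. Equation \eqref{key} gives
\begin{equation}
\langle A_L\rangle=\int_0^t\im f_L(z)\,dt'
\;\xrightarrow[L\to\infty]{}\;\int_0^t\im z\,dt' .
\label{area}
\end{equation}
On the other hand, the angle $\arctan(V/L)$ drops by $\pi$ at each spike.
Between spikes its derivative is $\im f_L(V)+L(\eta+u)/(L^2+V^2)$. With
$B=\int_0^t|\eta+u|\,dt'$, it follows that
\begin{equation}
\Big|A_L-\pi n(t)-\big[\arctan(V/L)\big]_0^t\Big|\le B/L .
\label{count}
\end{equation}
Almost every neuron has finite $V(0)$ and $V(t)$, and then $A_L\to\pi n(t)$. By
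Fatou's lemma and \eqref{area}, $\langle n(t)\rangle$ is finite. Moreover,
\[
0\le A_L\le\min\{Lt,\;\pi n+\pi+B/L\}\le\pi n+\pi+\sqrt{tB},
\]
and the right side has a finite mean because
$\langle|\eta|^{1/2}\rangle<\infty$. Dominated convergence in \eqref{area}
yields $\pi\langle n(t)\rangle=\int_0^t\im z\,dt'$, that is,
\begin{equation}
\pi r(t)=\im z(t).
\label{r}
\end{equation}

\subsection{Firing-rate equations}
\label{closing}

Suppose that $r$ solves the network, and put $u=Jr+I$. The two preceding
subsections, applied at fixed $\eta$, are part (a). Applied to the whole
population, they show that $z=v+i\pi r$ and that the voltage law is $P_z$. The
imaginary and real parts of \eqref{z} are then the FREs \eqref{fre}.

Conversely, let $(r,v)$ solve \eqref{fre} with the stated initial value, and
drive the population with $u=Jr+I$. Both $v+i\pi r$ and $z$ solve \eqref{z} from
that value, so they coincide. By \eqref{r}, the population fires at the rate
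$r$. This proves Theorem 1. \hfill$\square$

\medskip
MPR write the observables as the integral
$v+i\pi r=\int z(\eta,t)g(\eta)\,d\eta$. Whenever this integral converges
absolutely, it agrees with \eqref{obs}. Indeed, $|f_L(\zeta)|\le|\zeta|$ on
$\Hc$, so we may let $L\to\infty$ in the second equality of \eqref{key}, with
$f=f_L$.

This shows what is gained by using bounded test functions. To evaluate that
integral by residues, one must control the unbounded function $z(\eta,t)$ on
large arcs, and the obvious estimate fails. Already for $u=0$ and $z_0=i$,
Eq.~\eqref{linear} gives $z(\eta,t)=i\eta$ whenever $\cos(t\sqrt\eta)=0$. Thus
$z$ is not $o(|\eta|)$, even on the real axis. No such estimate was needed
above.

\subsection{Validity for other initial states}
\label{validity}

Away from Lorentzian initial data, the FREs do not in general describe the
transients \cite{PCP23}. MPR assume that the Lorentzian form is approached in
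the long run. Arguments for this under analyticity hypotheses are given in
\cite{OA09,PD16,PCP23}, and its limitations are discussed in \cite{EM20}.
Identity \eqref{key} reduces the question to comparing two complex neurons,
and leads to the following statement, proved in Appendix B.

\medskip
\noindent\textbf{Theorem 2.}
{\itshape Let $I$ be bounded, and let $r$ be a solution of the network on
$[0,\infty)$.

(a) Let $\eta$ have the law $P_{\eta_\star}$, and let $V(0)$ be independent of
$\eta$, with any law on $\mathbb R$. There are $C,c>0$ such that, for $t\ge1$,
the ratio of the voltage density to the density of $P_{v+i\pi r}$ differs from
$1$ by at most $Ce^{-ct}$, and the FREs \eqref{fre} hold with errors at most
$Cr^2e^{-ct}$.

(b) Let $(\eta,V(0))$ have any joint density with
$\langle|\eta|^{1/2}\rangle<\infty$. Let $z(\eta,t)$ solve \eqref{local} with
$z(\eta,0)=i$. Then, for each $m\ge1$, as $t\to\infty$,
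\[
\big\langle e^{im\theta(t)}\big\rangle
-\int\left(\frac{1+iz(\eta,t)}{1-iz(\eta,t)}\right)^{m}g(\eta)\,d\eta\to0 .
\]}

Part (b) needs no analyticity, but it concerns only the order parameters. It
makes no claim about the instantaneous rate, or about the density at a fixed
$\eta$.

\subsection{Kuramoto order parameter}

Under the hypotheses of Theorem 1(b), the Kuramoto order parameter
$Z=\langle e^{i\theta}\rangle$ is given by \eqref{key} with the test function
\eqref{theta}. Setting $W=\pi r+iv$, so that $W^*=-iz$, we find
\begin{equation}
Z=\frac{1+iz}{1-iz}=\frac{1-W^*}{1+W^*}.
\end{equation}
This is the conformal relation of \cite{MPR15}, obtained here without summing a
series of higher order parameters.

\section{Conclusions}

For an infinite network with Lorentzian excitabilities and analytic Lorentzian
initial data, the FREs are the equation of a single QIF neuron whose
excitability is $\bar\eta+i\Delta$. The real part of its potential is the mean
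voltage, and the imaginary part is $\pi$ times the firing rate. The proof
consists of the half-plane property \eqref{weyl}, the Poisson formula, and the
spike count \eqref{count}. Like \cite{MPR15}, we have not addressed the
convergence of finite networks to the infinite one.

The form of the feedback entered only in the last step. Equations \eqref{z},
\eqref{v} and \eqref{r} therefore also hold with synaptic filtering, and for
each of several interacting populations. The model of \cite{MPR15} with
distributed synaptic weights is covered as well. Let $J$ have the law
$P_{\bar J+i\Gamma}$, independently of $(\eta,a)$. Since $r\ge0$, the last term
of \eqref{weyl} becomes $\int_0^t(\im\eta+r\im J)|\psi|^2dt'$, which is
nonnegative for $\eta,J\in\Hc$. A third use of \eqref{poisson} replaces $J$ by
$\bar J+i\Gamma$, and the spike count is unchanged because
$\langle|J|^{1/2}\rangle<\infty$. This adds the term $\Gamma r/\pi$ to $\dot r$.

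\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section*{Appendix A: A bound on the number of spikes}

The appendices are not needed for Theorem 1. Consider any solution of the
network with $\langle|\eta|^{1/2}\rangle<\infty$, and put
$R(t)=\int_0^t r\,dt'$. From \eqref{count} and $A_L\le Lt$ we have
$\pi n\le\pi+Lt+B/L$ for every $L>0$. Choose $L=1+|J|+|\eta|^{1/2}$. Then every
real neuron driven by $u=Jr+I$ satisfies
\begin{equation}
\pi n(t)\le\pi+2Lt+R(t)+\int_0^t|I|\,dt' .
\label{nbound}
\end{equation}
Averaging over the population gives
\begin{equation}
(\pi-1)R(t)\le\pi+2\langle L\rangle t+\int_0^t|I|\,dt' .
\label{Rbound}
\end{equation}

As a consequence, the solution in Theorem 1(b) exists for all $t\ge0$. If it
existed only on $[0,T)$ with $T<\infty$, then \eqref{Rbound} would make $u$
integrable on $(0,T)$. By \eqref{weyl}, $z$ would have a finite limit at $T$,
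and the solution could be continued.

\setcounter{equation}{0}
\renewcommand{\theequation}{B\arabic{equation}}

\section*{Appendix B: Proof of Theorem 2}

\subsection*{Two complex neurons approach each other}

Fix $u=Jr+I$ and $\zeta\in\HH$. For $a\in\Hc$, write $z_a(t)=V_t(\zeta,a)$ and
$x_a=\im z_a$. The constants below may depend on $\zeta$ and $u$, but not on the
initial values, and $C$ may change from line to line.

Apply \eqref{r} to the population with law $P_\zeta\times P_a$, driven by $u$.
Since $I$ is bounded, \eqref{nbound} and \eqref{Rbound} give
$\int_0^t x_a\,dt'\le K(1+t)$ for some constant $K$. By the Cauchy-Schwarz
inequality, for $t\ge1$,
\begin{equation}
\int_1^t\frac{dt'}{x_a}\ge\frac{(t-1)^2}{K(1+t)}\ge\frac{t-3}{K}.
\label{cs}
\end{equation}
For two initial values $a,b\in\Hc$, Eq.~\eqref{qif} gives
$\frac{d}{dt}(z_a-z_b)=(z_a+z_b)(z_a-z_b)$ and
$\dot x_a=2x_a\re z_a+\im\zeta$. Hence $D=|z_a-z_b|^2/(x_ax_b)$ obeys
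\begin{equation}
\dot D=-\im\zeta\left(\frac1{x_a}+\frac1{x_b}\right)D .
\label{D}
\end{equation}
For $t>0$, the M\"obius map $a\mapsto z_a(t)$ sends $\Hc\cup\{\infty\}$ into a
compact subset of $\HH$. This follows from \eqref{weyl}; for $a=\infty$, use
$\psi(0)=0$ and $\dot\psi(0)=1$, and omit the term $\im a$. Thus $D(1)$ is
bounded uniformly in $a$ and $b$. Equations \eqref{cs} and \eqref{D} now give
\begin{equation}
D(t)\le Ce^{-2ct}\quad(t\ge1),\qquad c=\im\zeta/K .
\label{decay}
\end{equation}

\subsection*{Initial potentials independent of the excitability}

Take $\zeta=\eta_\star$, and let $\mu$ be the law of $V(0)$. The neurons that
start at $a$ form a population with $z_0\equiv a$. By Sec.~\ref{observables},
the total voltage law is $\int P_{z_a}\,\mu(da)$. For $t>0$ the $z_a$ lie in a
compact subset of $\HH$, so \eqref{v} and \eqref{r} can be averaged:
\[
z:=v+i\pi r=\int z_a\,\mu(da).
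\]
Since $(x_a-x_b)^2\le Dx_ax_b$, the bound \eqref{decay} keeps $x_a/x_b$ bounded
for $t\ge1$. Hence $|z_a-z_b|\le Ce^{-ct}\min\{x_a,x_b\}$. Integrating over $b$
gives
\begin{equation}
|z_a-z|\le Ce^{-ct}\min\{x_a,\pi r\}.
\label{close}
\end{equation}
The ratio of the densities of $P_{z_a}$ and $P_z$ at a real point $V$ is
\[
\frac{x_a}{\pi r}\,\frac{|V-z|^2}{|V-z_a|^2}.
\]
By \eqref{close} and $|V-z_a|\ge x_a$, it equals $1+O(e^{-ct})$ uniformly in $V$
and $a$. Averaging over $a$ proves the first claim of part (a). Averaging the
equations of the $z_a$ gives
\[
\dot z=z^2+\eta_\star+Jr+I+\int(z_a-z)^2\,\mu(da).
\]
By \eqref{close}, the last term has modulus at most $Cr^2e^{-2ct}$, which proves
the second claim.

\subsection*{Arbitrary initial densities}

Let $f(V)=[(1+iV)/(1-iV)]^m$. For $h\in L^1(\mathbb R^2)$, define
\[
\Lambda_t(h)=\iint\big[f(V_t(\eta,a))-f(V_t(\eta,i))\big]\,
h(\eta,a)\,d\eta\,da .
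\]
Then $|\Lambda_t(h)|\le2\|h\|_1$ for all $t$. If $h$ is the density of
$P_\zeta\times P_b$, with $\zeta,b\in\HH$, the Poisson formula gives
$\Lambda_t(h)=f(z_b)-f(z_i)$. Because
$|1-iz_b|\ge1+x_b\ge2\sqrt{x_b}$, and likewise for $z_i$,
\[
|f(z_b)-f(z_i)|\le\frac{2m\,|z_b-z_i|}{|1-iz_b|\,|1-iz_i|}
\le\frac m2\sqrt{D},
\]
which tends to zero by \eqref{decay}.

These product densities span a dense subspace of $L^1(\mathbb R^2)$. Indeed, a
bounded function orthogonal to all of them has a vanishing Poisson integral, so
it is zero almost everywhere, and the Hahn-Banach theorem applies. It follows
that $\Lambda_t(h)\to0$ for every $h\in L^1(\mathbb R^2)$. Taking for $h$ the
initial density of $(\eta,V(0))$ proves part (b). \hfill$\square$

\end{document}
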